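# Two Is the Critical Dimension for the *Safety* of Balanced Label Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sheshadri et al. [2021] analyse discrete, balanced versions of Label Propagation (LP), Expander and their own algorithm CSX. They run their synthetic experiments on a Gaussian latent space model of dimension two. We ask whether that dimension matters, and show that in the sparse limit it is exactly critical. In the plane, all three objectives attain the Bayes accuracy however small the class separation is. In every higher dimension, LP and Expander miss it whenever the separation is below one standard deviation. The planar result rests on a new sharp inequality: among sets of Gaussian measure one half, half-planes minimise the perimeter weighted by the *square* of the Gaussian density. We also find the exact label rate above which the link penalty makes CSX Bayes-optimal in all dimensions. Below that rate, its accuracy falls to chance as the dimension grows.

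## 1 INTRODUCTION

Graph-based semi-supervised learning (G-SSL) extends a few revealed labels to a whole graph, usually by preferring labellings that cut few edges. To compare such methods, Sheshadri et al. [2021] introduced *GLM-safety*, the range of latent graph models on which a method has a guaranteed accuracy. They also proposed CSX, which adds a must-link/cannot-link penalty to LP and Expander. Their analysis concerns the discrete objectives, which are minimum bisection problems with label terms. Their synthetic graphs come from the model of Ke and Honorio [2019], with two Gaussian classes in the plane and a Gaussian edge kernel.

Their bound does not say what these objectives compute on that model. Their Theorem 1 would give exact recovery at any fixed separation. This cannot hold, because the classes overlap even when the latent vectors are known, and we do not use it. The best one can ask for is the Bayes accuracy. We ask when it is attained, and whether the link penalty changes the answer.

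Earlier work stops short of this question in two ways. Graph cuts are known to converge to weighted perimeters [Narayanan et al., 2006, García Trillos and Slepčev, 2016]. Optimal cuts and bisections are known to converge to continuum minimisers [García Trillos et al., 2016, Müller and Penrose, 2020]. These results do not identify the minimiser, and Marin et al. [2019] show that kernel objectives can prefer to isolate a density mode.

Conversely, minimisers are known for the Gaussian isoperimetric problem [Sudakov and Tsirelson, 1974, Borell, 1975]. Versions for Gaussian mixtures [Berry et al., 2016, Liehr, 2026] and for symmetric planar sets [Milman, 2026] have also been studied. In all of them, one density weights both volume and perimeter. A bisection balances nodes and pays for edges, so it weights volume by $\rho$ and perimeter by $\rho^2$. Mass in the tails is then very cheap to move, and the answer depends on the dimension.

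We solve this two-density problem in the plane (Theorem 2) and deduce that LP, Expander and CSX are Bayes-optimal there (Theorem 1). We then show that this fails from dimension three onwards, and determine the crossover label rate at which CSX is restored in all dimensions (Theorem 3). Table 1 summarises the results.

## 2 GRAPH-BASED SEMI-SUPERVISED LEARNING

**G-SSL setting.** A graph on $n$ nodes has adjacency matrix $A$ and true labels $y_i\in\{\pm1\}$. The labels in a set $\mathcal L$ are revealed. The accuracy of $s\in\{\pm1\}^n$ is the fraction of nodes with $s_i=y_i$.

**Optimization objective.** Write the discrete objective of Sheshadri et al. [2021, Eq. (4)] in $\pm1$ variables, with $\gamma_1=1$. Up to a factor of two and an additive constant, it is

$$\sum_{i,j}A_{ij}(1-s_is_j)\;-\;2\sum_{i\in\mathcal L}s_iy_i\;-\;\gamma_3\Big(\sum_{i\in\mathcal L}s_iy_i\Big)^2,\qquad\text{subject to }\sum_i s_i=0. \tag{1}$$

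The three terms are the Laplacian term, the squared loss and the link penalty. The label prior is constant on balanced labellings.

**LP, Expander and CSX.** LP and Expander both correspond to $\gamma_3=0$, and CSX to $\gamma_3=1$. Throughout, these names refer to exact minimisers of (1).

## 3 PARTIALLY LABELED GAUSSIAN LATENT MODEL

**Definition 1.** *Fix $d\ge2$, $\mu\in\mathbb R^d\setminus\{0\}$, $\sigma>0$ and $\epsilon_l\in(0,1)$.*

1. ***Classes.*** *Each class has $n/2$ nodes.*
2. ***Latent vectors.*** *Independently, $x_i\sim N(y_i\mu,\sigma^2I_d)$.*
3. ***Edges.*** *Given these vectors, each edge $ij$ appears independently with probability $e^{-|x_i-x_j|^2}$.*
4. ***Labels.*** *Each label is revealed independently with probability $\epsilon_l$.*

Let $a=|\mu|/\sigma$, and let $\varphi,\Phi$ be the standard normal density and distribution function. After rotating and dividing by $\sigma$, the kernel is $e^{-\sigma^2|x-x'|^2}$ and the latent density is

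$$\rho(x)=\rho_1(x_1)\varphi(x_2)\cdots\varphi(x_d),\qquad \rho_1(t)=\tfrac12\big(\varphi(t-a)+\varphi(t+a)\big).$$

The conditional mean of the label is $\eta=\tanh(ax_1)$. The Bayes rule is $H=\{x_1>0\}$, with accuracy $\Phi(a)$.

**Sparse limit.** We fix $a$, let $n\to\infty$, and then let $\sigma\to\infty$ along a sequence, so that the edge density tends to zero. For CSX we take $\epsilon_l=\tau/\sigma$ with $\tau>0$ fixed. For LP and Expander, $\epsilon_l=\epsilon_l(\sigma)$ is arbitrary and we set $\tau=0$.

A *limiting accuracy* is any iterated subsequential limit of the accuracy of minimisers of (1). All statements about limiting accuracies hold almost surely.

Call a set $E\subset\mathbb R^d$ *balanced* if $\int_E\rho=\frac12$. With $\partial^*E$ the reduced boundary, define

$$\mathcal E_\tau(E)=\int_{\partial^*E}\rho^2\;+\;2\sqrt\pi\,\tau\int_{E\triangle H}\rho^2|\eta|,\qquad \operatorname{acc}(E)=\Phi(a)-\int_{E\triangle H}\rho|\eta|.$$

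**Proposition 1.** *Every limiting accuracy equals $\operatorname{acc}(E)$ for some balanced set $E$ of locally finite perimeter with the following property: $\mathcal E_\tau(E)\le\mathcal E_\tau(E')$ for every balanced $E'$ with smooth boundary and $\int_{\partial E'}\rho<\infty$. If $\tau=0$, then also $\operatorname{acc}(E)\ge\frac12$.*

This is a standard variational reduction. It is proved in Section A of the supplementary material.

## 4 GENERALIZATION IN THE PLANE

**Theorem 1.** *Let $d=2$. For every $a>0$, the only limiting accuracy of LP, of Expander, and of CSX with any $\tau>0$, is $\Phi(a)$.*

The main work lies in the following inequality.

**Theorem 2.** *If $E\subset\mathbb R^2$ has locally finite perimeter and standard Gaussian measure $\frac12$, then*

$$P(E):=\int_{\partial^*E}e^{-|x|^2}\,d\mathcal H^1\;\ge\;\sqrt\pi .$$

*Half-planes bounded by a line through the origin attain equality.*

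*Proof Sketch.* Stability and the four-vertex theorem reduce a counterexample to one convex oval around the origin. We bound its perimeter below using a one-parameter family of calibrations. The bound tends to $\sqrt\pi$ at one end of the family, and Descartes' rule of signs controls its derivative along the family. The full proof is in Section B of the supplementary material.

*Proof of Theorem 1.* Let $T$ be the increasing map that pushes $\rho_1$ forward to $\varphi$, so $\rho_1=\varphi(T)T'$. Section C shows that $T'(t)>T'(0)=c:=e^{-a^2/2}$ for $t\ne0$.

The map $w=(T(x_1),x_2)$ sends balanced sets to sets of Gaussian measure $\frac12$. It transforms the weighted length element as follows:

$$\rho^2|dx|=\frac{e^{-|w|^2}}{4\pi^2}\sqrt{T'^2\,dw_1^2+T'^4\,dw_2^2}\;\ge\;\frac{c^2}{4\pi^2}\,e^{-|w|^2}|dw|.$$

The inequality is strict off the line $x_1=0$ and is an equality along it. By Theorem 2, the only balanced minimisers of $\mathcal E_0$ are $H$ and $H^c$. The set $H^c$ is excluded by the second term of $\mathcal E_\tau$ when $\tau>0$, and by $\operatorname{acc}(E)\ge\frac12$ when $\tau=0$. Proposition 1 finishes the proof. □

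**Novelty.** Classifying minimisers by stability is an established method in weighted isoperimetry [Rosales et al., 2008, McGonagle and Ross, 2015]. Here it leaves a family of ovals that we must exclude by a global argument. That argument has to be delicate, because Theorem 2 is critical in two senses. It is false in $\mathbb R^3$, and it is false in $\mathbb R^2$ if $e^{-|x|^2}$ is replaced by $e^{-c|x|^2}$ with any $c>1$ (see the Discussion in Section 5).

**Takeaways.**

- **No density gap is needed.** For $a<1$ the mixture is unimodal, and the minimum bisection cuts straight through its mode.
- **Labels.** In the plane, the revealed labels are needed only to name the two sides.

| Dimension | LP and Expander | CSX with $\epsilon_l=\tau/\sigma$ |
|---|---|---|
| $d=2$ | Bayes for all $a>0$ | Bayes for all $a,\tau>0$ |
| $d\ge3$ | below Bayes if $a<1$ | Bayes if $\tau>\tau^*$; below Bayes if $\tau<\tau_0$ |
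| $d\to\infty$ | chance for every $a$ | Bayes if $\tau>\tau^*$; chance if $\tau<\tau^*$ |

Table 1: Limiting accuracies. The thresholds are defined in (2).

## 5 BAYES-SAFETY

**Definition 2 (Bayes-safety).** *An algorithm is Bayes-safe at $(d,a)$ if its only limiting accuracy is $\Phi(a)$.*

Put

$$\tau^*=\frac{2e^{-a^2}}{\pi\operatorname{erf}(a)},\qquad \tau_0=\frac{1-a^2}{\sqrt\pi\,a}. \tag{2}$$

**Theorem 3 (The crossover point).** *Fix $a>0$, and recall that $\tau=0$ stands for LP and Expander.*

*(i) If $\tau>\tau^*$, CSX is Bayes-safe in every dimension $d\ge2$.*

*(ii) If $d\ge3$ and $0\le\tau<\tau_0$, every limiting accuracy is smaller than $\Phi(a)$.*

*(iii) If $0\le\tau<\tau^*$, all limiting accuracies tend to $\frac12$ as $d\to\infty$.*

*Proof.* Let $E$ be given by Proposition 1, and put $v=2\cdot\mathbf 1_E-1$. Write $x=(x_1,\bar x)$ and $r=|\bar x|$. Let $\gamma=N(0,I_{d-1})$ and $\nu=N(0,\frac12I_{d-1})$. Rescale $\mathcal E_\tau$ by a constant so that $\rho^2dx$ becomes $\rho_1^2\,dx_1\,d\nu$.

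Let $t(\bar x)\in[0,\infty]$ be the distance from $0$ to the boundary of the slice $\{x_1:(x_1,\bar x)\in E\}$. On $(-t,t)$ the function $v$ is constant, so the slice disagrees with $H$ on one half of that interval. Slicing therefore gives

$$\mathcal E_\tau(E)\ge\int e(t(\bar x))\,d\nu,\qquad e(t)=\rho_1(t)^2+2\sqrt\pi\,\tau\int_0^t\rho_1^2\eta. \tag{3}$$

We have $e'=2\rho_1^2\eta\,\big(\sqrt\pi\tau+a-t/\tanh(at)\big)$, and the last factor is strictly decreasing. Hence $e(t)>\min\{e(0),e(\infty)\}$ for $0<t<\infty$. From $\rho_1^2\eta=\frac14\big(\varphi(t-a)^2-\varphi(t+a)^2\big)$ we get $e(\infty)/e(0)=\tau/\tau^*$.

(i) Here $e(t)>e(0)=\mathcal E_\tau(H)$ for $t>0$, so $t(\bar x)=0$ almost everywhere. The perimeter term alone is then at least $e(0)$. Thus $E\triangle H$ is null.

(ii) For $\psi\in C_c^\infty(\mathbb R^{d-1})$, Taylor expansion gives

$$\mathcal E_\tau(\{x_1>\delta\psi\})-\mathcal E_\tau(H)=\delta^2\rho_1(0)^2\int\Big(\tfrac12|\nabla\psi|^2-(1-a^2-\sqrt\pi\tau a)\psi^2\Big)d\nu+o(\delta^2).$$

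Since $\tau<\tau_0$, the integral is negative for a wide cutoff $\psi_0$ of the constant $1$.

To restore balance, let $\chi_K$ be $r^{-2}e^{r^2/2}$ times a nonnegative smooth cutoff. Take the cutoff equal to $1$ on $[2,K]$, supported in $[1,K+1]$, and with bounded slope. Put $I_K=\int_1^Kr^{d-4}dr$, which diverges because $d\ge3$. Then

$$\int\chi_K\,d\gamma\asymp I_K,\qquad \|\chi_K\|^2_{H^1(\nu)}=O(I_K).$$

Subtracting a multiple $O(1/I_K)$ of $\chi_K$ from $\psi_0$ gives a function $\psi$ with $\int\psi\,d\gamma=0$. For large $K$, the integral above is still negative. Adding $O(\delta^2)\psi_0$ to $\delta\psi$ makes the set exactly balanced and changes its energy by $o(\delta^2)$. So $E\ne H$, and $\operatorname{acc}(E)<\Phi(a)$.

(iii) Constants in this part do not depend on $d$. Let $r_d\sim\sqrt d$ be the median of $r$ under $\gamma$, and let $f_d$ be the density of $r$ under $\nu$ at $r_d$. The cylinder $\{r<r_d\}$ is balanced, so

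$$\mathcal E_\tau(E)\le e(\infty)+f_d\int\rho_1^2 .$$

Choose $\theta>0$ with $\tau<(1-\theta)\tau^*$. Define $e_\theta$ as in (3), with $(1-\theta)\rho_1^2$ as its first term. Then $e_\theta(t)>e(\infty)$ for all finite $t$.

Let $m(\bar x)=\int v\rho_1^2\,dx_1/\int\rho_1^2$. Use a fraction $1-\theta$ of the perimeter for slicing, and the rest to control the variation in $\bar x$. This gives

$$\int\big(e_\theta(t(\bar x))-e(\infty)\big)d\nu=O(f_d),\qquad \int|\nabla m|\,d\nu=O(f_d),$$

where the second integral is understood in the BV sense.

Fix $\delta\in(0,\frac12)$. If $|m|\le1-\delta$, then $t(\bar x)$ is bounded in terms of $\delta$. So $\nu(|m|\le1-\delta)=O_\delta(f_d)$.

The dimension-free Gaussian Cheeger inequality gives $\int|m-m_0|\,d\nu=O(f_d)$ for a median $m_0$. Assume $m_0\ge0$; the other case is symmetric. Then $G=\{m\le1-\delta\}$ satisfies $\nu(G)=O_\delta(f_d)$.

The density of $r$ under $\gamma$ is bounded, and $d\gamma/d\nu\propto e^{r^2/2}$. Hence $d\gamma/d\nu=o(1/f_d)$ on $\{r\le r_d-d^{-1/4}\}$, a set of $\gamma$-measure $\frac12-o(1)$. It follows that $\gamma(G)\le\frac12+o(1)$.

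Off $G$, we have $\int(1-v)\rho_1\,dx_1\le\delta'$, where $\delta'\to0$ as $\delta\to0$. Balance then forces $\int_{\mathbb R\times G}(1+v)\rho\le\delta'+o(1)$. Since $\int\rho_1\eta=0$,

$$|2\operatorname{acc}(E)-1|=\Big|\int\rho\eta v\Big|\le2\delta'+o(1).$$

Let $d\to\infty$ and then $\delta\to0$. □

**Discussion.** Theorem 3 supports the intuition of Sheshadri et al. [2021] that CSX is safer than LP and Expander. The advantage first appears in dimension three. Also, $\tau_0/\tau^*\to1$ as $a\to0$. For weakly separated classes, a third dimension therefore requires almost as many labels as infinitely many dimensions do.

The construction in (ii), with $a=\tau=0$, shows that Theorem 2 fails for $d\ge3$. In the plane with weight $e^{-c|x|^2}$ and $c>1$, it works with cutoffs of $e^{r^2/2}$ in place of $\chi_K$. These have bounded energy and unbounded Gaussian integral.

## 6 CONCLUSION

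On sparse Gaussian latent graphs, balanced LP is Bayes-safe at every separation in dimension two and in no higher dimension. The link penalty removes this dependence on dimension above the label rate $\tau^*/\sigma$, and the constant $\tau^*$ cannot be lowered.

These results concern the discrete objectives in the iterated limit of Section 3. For fixed $d\ge3$ we have only bracketed the crossover. Whether the planar result holds at every finite $\sigma$ is open.

## References

J. Berry, M. Dannenberg, J. Liang, and Y. Zeng. The isoperimetric problem in the plane with the sum of two Gaussian densities. arXiv:1604.00592, 2016.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

N. García Trillos and D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.*, 2016.

N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson. Consistency of Cheeger and ratio graph cuts. *JMLR*, 2016.

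S. Karlin. *Total Positivity*. Stanford University Press, 1968.

C. Ke and J. Honorio. Exact recovery in the latent space model. arXiv:1902.03099, 2019.

L. Liehr. Cheeger's isoperimetric problem for Gaussian mixtures. arXiv:2602.14724, 2026.

D. Marin, M. Tang, I. Ben Ayed, and Y. Boykov. Kernel clustering: density biases and solutions. *IEEE TPAMI*, 2019.

M. McGonagle and J. Ross. The hyperplane is the only stable, smooth solution to the isoperimetric problem in Gaussian space. *Geom. Dedicata*, 2015.

E. Milman. The symmetric Gaussian isoperimetric problem in the plane. arXiv:2611.12456, 2026.

F. Morgan. Regularity of isoperimetric hypersurfaces in Riemannian manifolds. *Trans. AMS*, 2003.

T. Müller and M. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. *Ann. Appl. Probab.*, 2020.

H. Narayanan, M. Belkin, and P. Niyogi. On the relation between low density separation, spectral clustering and graph cuts. In *NIPS*, 2006.

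A. Pratelli and G. Saracco. On the isoperimetric problem with double density. *Nonlinear Anal.*, 2018.

C. Rosales, A. Cañete, V. Bayle, and F. Morgan. On the isoperimetric problem in Euclidean space with density. *Calc. Var. PDE*, 2008.

S. Sheshadri, A. Saha, P. Patel, S. Datta, and N. Ganguly. Graph-based semi-supervised learning through the lens of safety. In *UAI*, 2021.

V. Sudakov and B. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI*, 1974.

# SUPPLEMENTARY MATERIAL

## A PROOF OF PROPOSITION 1

**The limit $n\to\infty$.** Replace $A_{ij}$ in (1) by its conditional mean. By Hoeffding's inequality and a union bound, this changes the objective by $O(n^{3/2})$ uniformly in $s$, almost surely.

Let $\ell_i$ indicate that label $i$ is revealed. The empirical law of $(x_i,y_i,\ell_i)$ converges weakly. Along a subsequence, $\frac1n\sum s_i\delta_{(x_i,y_i,\ell_i)}$ also converges. Its limit has a density $s(x,y,\ell)\in[-1,1]$ with respect to the limit law, and $\mathbb Es=0$. Conversely, any such density is a limit of balanced labellings: round independently and correct $o(n)$ signs.

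Define

$$K(v,v')=\sigma^{d+1}\iint e^{-\sigma^2|x-x'|^2}\big(1-v(x)v'(x')\big)\rho(x)\rho(x')\,dx\,dx'.$$

The kernel is bounded and continuous, so limits of minimisers minimise

$$K(v,v)+\gamma_3\sigma^{d+1}\epsilon_l^2(1-c_s^2),\qquad v=\mathbb E[s\mid x],\quad c_s=\mathbb E[sy\mid\ell=1].$$

They have $c_s\ge0$, as one sees by comparing $s$ with $-s$ in (1). Their accuracy is $(1+\mathbb E\,sy)/2$.

**Two facts about $K$.** First, let $v=2\cdot\mathbf 1_{E'}-1$ with $E'$ as in the statement. Put $x'=x+w/\sigma$ and bound $|v(x)-v(x')|$ by the variation of $v$ along the segment. Then

$$K(v,v)\le2\int e^{-|w|^2}\int_0^1\int_{\partial E'}|w\cdot N|\,\rho\big(x-\tfrac{tw}\sigma\big)\rho\big(x+\tfrac{(1-t)w}\sigma\big)\;\longrightarrow\;2\pi^{(d-1)/2}\int_{\partial E'}\rho^2 .$$

The convergence is dominated, because $\rho(x+b)\le C\rho(x)^{1/2}e^{|b|^2/2}$.

Second, suppose $|v_\sigma|\le1$ and $K(v_\sigma,v_\sigma)$ is bounded. Note that $1-v(x)v(x')\ge|v(x)-v(x')|$. We use the compactness and Γ-convergence theorem for nonlocal total variation [García Trillos and Slepčev, 2016, Theorem 4.1]. Applied on an increasing sequence of balls, it gives a subsequence with $v_\sigma\to v$ in $L^1_{\rm loc}$ and

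$$\liminf K(v_\sigma,v_\sigma)\ge\pi^{(d-1)/2}\int\rho^2|Dv|.$$

Moreover $K(v_\sigma,v_\sigma)/\sigma\to\pi^{d/2}\int\rho^2(1-v^2)$, and this must vanish. So $v=2\cdot\mathbf 1_E-1$ for some set $E$.

**LP and Expander.** The Gaussian kernel is strictly positive definite, so $K(v,v)$ is strictly concave in $v$. A minimiser is therefore an extreme point of the feasible set. It is $\pm1$-valued, and $s=v$. Its accuracy is $(1+c_s)/2\ge\frac12$. The two facts above give the claim.

**CSX.** Let $v_\ell=\mathbb E[s\mid x,\ell]$. The objective is a sum of nonnegative terms:

$$(1-\epsilon_l)^2K(v_0,v_0)+2\epsilon_l(1-\epsilon_l)K(v_0,v_1)+\epsilon_l^2K(v_1,v_1)+\tau^2\sigma^{d-1}(1-c_s^2).$$

The third term is $O(1/\sigma)$. Compare with the balanced labelling that equals $y$ on revealed nodes and $2\cdot\mathbf 1_{E'}-1$ elsewhere. This shows that the minimum stays bounded.

Hence $c_s\to1$, so $v_1\to\eta$ in $L^1(\rho)$. Along a subsequence, $v_0\to v=2\cdot\mathbf 1_E-1$ with $E$ balanced. The second term converges to

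$$2\tau\pi^{d/2}\int\rho^2(1-\eta v)=\text{const}+4\tau\pi^{d/2}\int_{E\triangle H}\rho^2|\eta|,$$

and likewise for $E'$. Dividing by $2\pi^{(d-1)/2}$ gives $\mathcal E_\tau(E)\le\mathcal E_\tau(E')$. Since $|v|=1$, we have $s\to v$ in $L^1$, so the accuracy tends to $\operatorname{acc}(E)$. □

## B PROOF OF THEOREM 2

In this section

$$r=|x|,\qquad z=e^{-r^2/2},\qquad u=1/z,\qquad g=rz^2 .$$

Subscripts carry over, so for example $z_0=e^{-r_0^2/2}$. Every decimal estimate below is a direct evaluation of elementary functions.

A minimiser $E$ exists, by BV compactness and finiteness of Gaussian measure. For smooth positive densities in the plane, the boundary of a minimiser is a smooth properly embedded one-manifold [Morgan, 2003, Pratelli and Saracco, 2018]. Suppose, for a contradiction, that $P(E)<\sqrt\pi$.

### B.1 The boundary is one convex oval

On a boundary component, let $\mathbf t$ and $N$ be the unit tangent and normal, with $N'=\kappa\mathbf t$ in arclength. Put $h=x\cdot N$ and $\xi=x\cdot\mathbf t$, so $r^2=h^2+\xi^2$.

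The Euler–Lagrange equation is $\kappa=2h-\lambda u$. The constant $\lambda$ is common to all components when $N$ points out of $E$, and it changes sign with $N$. Since $h'=\kappa\xi$ and $z'=-\xi z$, the quantity $z^2h-\lambda z$ is constant on each component. Thus

$$h=\lambda u-bu^2,\qquad \kappa=\lambda u-2bu^2. \tag{4}$$

On an unbounded component, $|h|\le r$ forces $\lambda=b=0$. That component is then a line through the origin, which alone costs $\sqrt\pi$. So every component is closed. Orient each one with $N$ pointing out of the region it encloses.

The second variation is

$$\int z^2\big(\phi'^2-(\kappa^2+2-\lambda uh)\phi^2\big)\,ds .$$

It is nonnegative when $\int z\phi\,ds=0$, so it has at most one negative eigenvalue.

On a centred circle the eigenvalues are $(j^2-1)/r^2+2r^2-3$ for $j\in\mathbb Z$. Such a component must therefore have $r^2\ge\frac32$, and so $\lambda=z(2r-1/r)>0$.

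On any other component, rotation invariance makes $\xi$ a nonzero eigenfunction with eigenvalue $0$. By Sturm's oscillation theorem it has exactly two zeros, since four zeros would imply three negative eigenvalues. So the curve consists of two arcs, on each of which $r$ runs monotonically between its minimum $r_0$ and its maximum $r_1$. At $r_1$ we have $h=r_1$ and $\kappa>0$.

By the four-vertex theorem, $\kappa$ is not a monotone function of $u$. Hence $u_0<\lambda/(4b)<u_1$. With $U=2bu/\lambda$, we have

$$h=\lambda u(1-U/2),\qquad\kappa=\lambda u(1-U),\qquad 0<U_0<\tfrac12 .$$

With $S=h/r$, the polar angle changes along each arc by

$$\int_{r_0}^{r_1}\frac{S}{\sqrt{1-S^2}}\,\frac{dr}r. \tag{5}$$

*The case $\lambda<0$ is impossible.* In this case $h=-r_0<0$ at the nearest point. So the origin lies outside the curve, and (5) vanishes. From $S=(\lambda z-b)/g$ we obtain

$$r\,dS/dr=(2r^2-1)S+|\lambda|ru .$$

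Fix $t\in(0,1)$. Let $r_-$ be the first radius with $S=-t$, so that $S'(r_-)\ge0$. Let $r_+$ be any radius with $S=t$. Then $r_+>r_-$ and $|\lambda|(z_--z_+)=t(g_-+g_+)$. We also have

$$z_--z_+\le\tfrac12(r_+^2-r_-^2),\qquad g_-+g_+\ge(r_-+r_+)e^{-r_+^2},\qquad r_+u_+-r_-u_-\ge r_+-r_- .$$

Together these give

$$r_+S'(r_+)-r_-S'(r_-)\ge2t\big(r_+^2+r_-^2-1+e^{-r_+^2}\big)>0 .$$

So each positive level is crossed once, and more steeply in $\ln r$ than the first crossing of the opposite level. Changing variable to $S$ shows that (5) is negative, a contradiction.

Hence $\lambda>0$. Then $U_1<1$, so $\kappa>0$ and $h>0$ throughout. The curve is convex and encloses the origin.

We have shown that every component encloses the origin and has $\lambda>0$. Consecutive nested components have opposite multipliers, so there is only one component. It is not a centred circle, because measure $\frac12$ would require $r^2=2\ln2<\frac32$. Let $\alpha$ be the polar angle along one of its two arcs, oriented so that $d\alpha\ge0$. Then

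$$\int d\alpha=\pi,\qquad\int z\,d\alpha=\frac\pi2,\qquad\int z^2ds=\frac{P(E)}2. \tag{6}$$

In particular $z_1<\frac12$, so $r_1>1.177$.

### B.2 A closing condition

**Lemma 1.** *If $U_0\le0.3$, then $U_1>0.6$.*

*Proof.* We have $h=(\lambda^2/4b)\,w$ with $w=2U-U^2$. Up to an additive constant, $r^2$ equals

$$Y(w)=2\ln U=2\ln w-2\ln\big(1+\sqrt{1-w}\big).$$

The last term, with its sign, has nonnegative Taylor coefficients in positive degrees. So $Y'''>0$, and second divided differences of $Y$ increase in each argument.

Suppose $U_0\le0.3$ and $U_1\le0.6$. For $w_0<w<w_1$,

$$Y[w_0,w,w_1]\le Y[0.51,0.84,0.84]=\frac1{0.33}\Big(\frac1{0.24}-\frac{2\ln2}{0.33}\Big)<0 .$$

Thus $r^2$, as a function of $h$, lies strictly above its chord. Since $r=h$ at both ends, this says that $\xi^2>(h-r_0)(r_1-h)$. The turning of one arc is then $\pi=\int\kappa\,ds=\int dh/\xi<\pi$, a contradiction. □

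From here on, the constants of the oval are written $\lambda_E,b_E$.

### B.3 Calibrations

As a function of $z$, $g$ has $g'=z(2r-1/r)$ and $g''=2r-3/r-1/r^3$. The second derivative is strictly decreasing in $z$ and vanishes at $r^2=1.78\ldots$

For $0<\zeta\le0.28$, put $M=R^2=-2\ln\zeta$. The tangent to $g$ at $z=\zeta$ is $\omega=\lambda z-b$, where

$$\lambda=\zeta(2R-1/R),\qquad b=\zeta^2(R-1/R).$$

Set

$$m=\lambda-b,\qquad \beta=\frac b\lambda=\zeta\,\frac{M-1}{2M-1},\qquad h=\frac\omega{z^2}=\lambda u-bu^2 .$$

The function $g-\omega$ has at most three zeros, counted with multiplicity. It has a double zero at $\zeta$, where $g''>0$, and it is negative at $z=1$. So there is a unique $r_\zeta\in(0,R)$ such that

$$\omega\le g\iff h\le r\iff r\ge r_\zeta .$$

Along this family, $\lambda$ increases with $\zeta$ and $db=\zeta\,d\lambda$. Hence $\partial\omega/\partial\lambda=z-\zeta$. It follows that $\beta$ and $r_\zeta$ increase continuously with $\zeta$, starting from $0$.

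Put $f=\sqrt{g^2-\omega^2}/r$ on $[r_\zeta,R]$, and $f=0$ beyond $R$. If $r_\zeta\le r_0$, the Cauchy–Schwarz inequality gives $z^2ds\ge\omega\,d\alpha+f\,|dr|$ on the oval. By (6),

$$\frac{P(E)}2\ge\pi\Big(\frac\lambda2-b\Big)+\int_{r_0}^{r_1}f\,dr. \tag{7}$$

**Lemma 2.** *For $0<\zeta\le\frac14$ we have $r_\zeta\le0.865$ and*

$$D:=\pi\Big(\frac\lambda2-b\Big)+\int_{r_\zeta}^Rf\,dr\;\ge\;\frac{\sqrt\pi}2+0.046\,b .$$

*Proof.* **Step 1: $r_\zeta\le\bar r:=\sqrt{\lambda m}/(1-\zeta)$.** We have

$$h=mu\big(1-\tfrac bm(u-1)\big)\le m\,e^{(1-b/m)r^2/2}.$$

So $h\le r$ at $r=\bar r$ provided that

$$\frac{\lambda^2(1-2\beta)}{2(1-\zeta)^2}\le-\ln(1-\zeta)-\tfrac12\ln(1-\beta).$$

Here $\beta\ge0.389\,\zeta$. Also $\lambda^2/\zeta=e^{-M/2}(2M-1)^2/M\le1.87$, with the maximum at $M=(5+\sqrt{41})/4$. It therefore suffices that

$$0.935\,(1-0.778\zeta)\le(1-\zeta)^2\big(1.194+\zeta/2+\zeta^2/3\big).$$

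The right side minus the left side is decreasing on $[0,\frac14]$, and it exceeds $0.0005$ at $\frac14$. This proves the claim. In particular, $r_\zeta\le r_{1/4}\le0.865$.

**Step 2: a pointwise bound.** Let $C=m/\big(r_\zeta^2(1-\zeta)^2\big)$. Step 1 says that $C\lambda\ge1$. For all $u>0$, with $r^2=2\ln u$, define

$$\Psi(u)=\frac{r^2-h^2}{r^2-r_\zeta^2}-C(1-\zeta u)^2(\lambda-bu).$$

We claim that $\Psi\ge0$ on $[1,1/\zeta]$.

Put $u_\zeta=e^{r_\zeta^2/2}$ and $y=u/u_\zeta$, and write $h^2=c_2y^2-c_3y^3+c_4y^4$. Then $c_2-c_3+c_4=r_\zeta^2$ and $c_3>c_4>0$. Since $(y^j-1)/\ln y=\int_0^jy^t\,dt$, the fraction in $\Psi$ equals

$$1-\frac{r_\zeta^2}2\int_0^2y^tdt+\frac{c_3-c_4}2\int_2^3y^tdt-\frac{c_4}2\int_3^4y^tdt .$$

Thus $\Psi=\int y^t\,d\mathsf m(t)$ for a signed measure $\mathsf m$ with the following signs.

| $t$ | $0$ | $(0,1)$ | $1$ | $(1,2)$ | $2$ | $(2,3)$ | $3$ | $(3,4)$ |
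|---|---|---|---|---|---|---|---|---|
| sign | $\le0$ | $-$ | $+$ | $-$ | $-$ | $+$ | $+$ | $-$ |

By Descartes' rule for such integrals [Karlin, 1968], the number of positive zeros, counted with multiplicity, is at most the number of sign changes. Here that number is four.

There is a zero at $u=1$ and a double zero at $u=1/\zeta$. Also $\lambda/b>1/\zeta$, $\Psi(\lambda/b)>0$ and $\Psi(\infty)=-\infty$. So the fourth zero lies beyond $\lambda/b$, and there are no others. This proves the claim.

**Step 3: the derivative of $D$.** As $\zeta\to0$, dominated convergence gives $D\to\int_0^\infty z^2dr=\sqrt\pi/2$. The integrand $f$ vanishes at both endpoints and is monotone in $\lambda$. So $D$ is locally absolutely continuous, with

$$\frac{dD}{d\lambda}=\pi\Big(\frac12-\zeta\Big)-\int_{r_\zeta}^R\frac{(z-\zeta)\,h}{\sqrt{r^2-h^2}}\,\frac{dr}r .$$

Put $t=\sqrt{r^2-r_\zeta^2}$. Since $(z-\zeta)h=(1-\zeta u)(\lambda-bu)$, Step 2 gives

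$$\frac{(z-\zeta)h}{\sqrt{r^2-h^2}}\le\frac{(1-\zeta)r_\zeta}t\sqrt{1-\tfrac bm(u-1)}\le\frac{(1-\zeta)r_\zeta}t\Big(1-\frac b{4m}\,r^2\big(1+\tfrac{r^2}4\big)\Big).$$

Integrate using $dr/(rt)=dt/r^2$. With $k=r_\zeta/R\le0.52$, we obtain

$$\frac{dD}{d\lambda}\ge(1-\zeta)\Big[\arcsin k+\frac{bM}{4m}\,k\sqrt{1-k^2}\Big(1+\frac{M(1+2k^2)}{12}\Big)\Big]-\frac{\pi\zeta}2 .$$

Here $M/12\ge0.23$. The function $\sqrt{1-k^2}\,\big(1+0.23(1+2k^2)\big)$ is concave in $k^2$, and it exceeds $\frac87$ at $k=0$ and at $k=0.52$. Also $\arcsin k\ge k+k^3/6$ and $k=\zeta(2-1/M)u_\zeta(1-\beta u_\zeta)$. Therefore $dD/d\lambda\ge(J-\pi/2)\,\zeta$, where

$$J=(1-\zeta)\Big(2-\frac1M\Big)u_\zeta(1-\beta u_\zeta)\Big(1+\frac{r_\zeta^2}{6M}+\frac{2M\beta}{7(1-\beta)}\Big).$$

**Step 4: $J\ge1.617$.** Consider an interval $[\zeta',\zeta'']$, and mark values at its two ends by primes. Take a number $\varrho$ such that $h\ge r$ at $r=\varrho$ when $\zeta=\zeta'$. Then $r_\zeta\ge\varrho$ on the whole interval.

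The function $u(1-\beta''u)$ is increasing in the relevant range. With $\hat u=e^{\varrho^2/2}$, we therefore have

$$J\ge(1-\zeta'')\Big(2-\frac1{M''}\Big)\hat u(1-\beta''\hat u)\Big(1+\frac{\varrho^2}{6M'}+\frac{2M''\beta'}{7(1-\beta')}\Big).$$

For $\zeta'=0$ the last factor is read as $1$. Table 2 lists admissible values of $\varrho$ and the resulting bounds.

| $\zeta'$ | 0 | .07 | .11 | .14 | .165 | .185 | .205 | .22 | .235 |
|---|---|---|---|---|---|---|---|---|---|
| $\zeta''$ | .07 | .11 | .14 | .165 | .185 | .205 | .22 | .235 | .25 |
| $\varrho$ | 0 | .295 | .424 | .515 | .588 | .645 | .702 | .745 | .788 |
| $h$ at $\varrho$ | – | .2955 | .4248 | .5155 | .5885 | .6458 | .7027 | .7454 | .7882 |
| $J\ge$ | 1.632 | 1.634 | 1.632 | 1.628 | 1.632 | 1.620 | 1.632 | 1.627 | 1.624 |

Table 2: Lower bounds for $J$. The last two rows are rounded down.

Hence $dD\ge0.046\,\zeta\,d\lambda=0.046\,db$. Integrating from $\zeta=0$ proves the lemma. □

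### B.4 Excluding the oval

In each of three cases we show that $P(E)/2\ge\sqrt\pi/2=0.8862\ldots$

**Case 1: $r_0\ge0.92$.** Take $\zeta=0.28$. At $r=0.92$ we have $h<0.9193$, so $r_\zeta\le r_0$. By (7), $P(E)/2\ge\pi(\lambda/2-b)>0.889$.

**Case 2: $r_{1/4}\le r_0<0.92$.** Take $\zeta=\frac14$, for which $\pi(\lambda/2-b)>0.8629$. At $r=0.92,\ 1,\ 1.177$, the ratio $\omega/g$ is below $0.964,\ 0.9443,\ 0.9443$ respectively.

In this range $g$ is concave in $z$, so the sublevel sets of $\omega/g$ are intervals. Hence $f\ge0.265\,z^2$ on $[0.92,1]$, and $f\ge0.329\,z^2$ on $[1,1.177]$. Since $e^{-r^2}$ is convex there, the midpoint rule gives

$$\int_{r_0}^{r_1}f\,dr\ge0.265\cdot0.0318+0.329\cdot0.0541>0.026 .$$

By (7), $P(E)/2>0.888$.

**Case 3: $r_0<r_{1/4}$.** Choose $\zeta<\frac14$ with $r_\zeta=r_0$. By (7) and Lemma 2, we are done if $r_1\ge R$. Otherwise it suffices to prove

$$\int_{r_1}^Rf\,dr\le0.046\,b. \tag{8}$$

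The line $\lambda_Ez-b_E$ meets $g$ at $z_0$ and at $z_1$. The line $\omega$ meets $g$ at $z_0$ and lies below it at $z_1$. So $\lambda_E\le\lambda$, and

$$b_E/\lambda_E=z_0-g(z_0)/\lambda_E\le\beta<0.0975 .$$

With $r_0\le0.865$, this gives $U_0<0.3$. Lemma 1 then yields $2\beta/z_1\ge U_1>0.6$. Equivalently,

$$\frac{z_1}\zeta-1<B:=\frac{4M-7}{6M-3}\in\big(0,\tfrac23\big),\qquad\text{and so}\qquad r_1^2\ge M-2B .$$

For $u\le1/\zeta$ we have $2\beta u<1$. So $r^2-h^2$, as a function of $u$, has third derivative $4/u^3+12\lambda b(1-2\beta u)>0$. Taylor's formula at its double zero $u=1/\zeta$ gives

$$r^2-h^2\le\Omega^2(1-\zeta u)^2,\qquad\Omega^2=2M-3-1/M .$$

Consequently

$$\int_{r_1}^Rf\,dr=\int_\zeta^{z_1}\frac{z\sqrt{r^2-h^2}}{r^2}\,dz\le\frac{\Omega\,\zeta^2B^2}{2(M-2B)}=\frac b2\cdot\frac{\Omega R}{M-1}\cdot\frac{B^2}{M-2B}.$$

We bound the last two factors. First, $\frac{17}8(M-1)^2-\Omega^2M=\frac18(M-5)^2\ge0$, so $\Omega R/(M-1)<1.46$. Second, $M=(7-3B)/(4-6B)$, so

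$$M-2B-16B^2=\frac{7-11B-52B^2+96B^3}{4-6B}>0 ,$$

because the minimum of the cubic on $B>0$ exceeds $0.26$. The integral is therefore at most $1.46\,b/32<0.046\,b$, which is (8).

All three cases contradict $P(E)<\sqrt\pi$. □

## C THE TRANSPORT MAP

We show that $T'(t)>c=e^{-a^2/2}$ for $t>0$. The case $t<0$ follows by symmetry.

Let $\Delta=\rho_1-c\,\varphi(T)=\varphi(T)(T'-c)$. Then $\Delta(0)=\Delta(\infty)=0$ and $\Delta'=\rho_1F$, where

$$F=F_0+c\,(T-ct),\qquad F_0(t)=(c^2-1)t+a\tanh(at).$$

Since $F(0)=0$ and $F'(0)=e^{-a^2}-1+a^2>0$, we have $\Delta>0$ just to the right of $0$.

Suppose $\Delta$ has a first positive zero $t_1$. Then $F(t_1)\le0$ and $T(t_1)>ct_1$, so $F_0(t_1)<0$. The function $F_0$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $F_0'<0$ on $[t_1,\infty)$.

On that half-line, $F'=F_0'+c(T'-c)<0$ wherever $\Delta\le0$. So $F$ and $\Delta$ become negative just after $t_1$, and both keep decreasing. This contradicts $\Delta(\infty)=0$. □
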